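# Exact detection limits for non-Gaussian elliptical data with unknown scatter matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tyler's estimator, computed from complex elliptically symmetric (CES) data, is close to the sample covariance matrix (SCM) of their Gaussian cores. We ask when any statistic at all can tell such data from Gaussian data. The data are centered, and the dimension $m$ and sample size $N$ grow with $m/N\to c\in(0,\infty)$. The scatter matrix has unknown eigenvectors and a limiting spectrum on $(0,\infty)$. In the worst case over the eigenvectors, we obtain the exact power envelope for local perturbations of the radial law, and the exact detection boundary for rare inflated textures. In both problems, the data behave as if each standardized Mahalanobis distance were seen through Gaussian noise, with an explicit correlation $\rho$. Tests that do not know the spectrum reach the boundary and come arbitrarily close to the envelope. Affine-invariant tests, such as Mardia's kurtosis test or invariant comparisons of Tyler's estimator with the SCM, are limited to the strictly smaller correlation $\sqrt{1-c}$ when $c<1$.

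**Index Terms**—Complex elliptically symmetric distributions, sample covariance matrix, Tyler's estimator, normality test, outlier detection, random matrix theory

## I. INTRODUCTION

Many adaptive processing methods are calibrated for Gaussian data, whose SCM is Wishart-distributed. For CES data [3], the SCM is often replaced by Tyler's estimator [2]. Drašković and Pascal [1] compared this estimator with the SCM of the Gaussian cores of the data. They found that the two shapes get closer as the dimension increases, and proposed to keep the Wishart calibration. High-dimensional comparisons and optimal error bounds are given in [4], [5].

This raises a converse question. How far must a CES sample be from its Gaussian cores before some statistic notices the difference? The answer tells when all Gaussian calibrations remain valid, and when the data can reveal that the Gaussian model is wrong. For Gaussian data, the theorem of [1] gives the null distribution of one natural statistic, the difference between Tyler's estimator and the SCM. It does not say whether this is the right comparison.

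The classical tools are Mardia's kurtosis [6] and Wilks's outlier test [7]. The former is locally best invariant in outlier models [8]. Both are affine invariant, and such statistics are constant when $m\ge N$ [9]. In high dimension, Bing and Latremouille [10] prove consistency against scale mixtures for tests based on Euclidean norms. Wang and Lopes [11] test ellipticity itself. To our knowledge, the best achievable power was not known when $m$ is proportional to $N$ and the scatter matrix is unknown.

We determine it for centered complex data whose scatter matrix has a limiting spectrum, against local dense alternatives and sparse texture alternatives. One constant $\rho$ governs both problems. Affine invariance loses power for every limiting spectrum, and the optimal tests remain informative when $m\ge N$.

Several ingredients come from earlier work. The sparse boundary for independent normal means, and the counting test that we adapt, are due to Ingster [12] and Donoho and Jin [13]. Our distances use a smoothed version of Stein's eigenvalue shrinkage, as in Ledoit and Wolf [15]. Its limit was found by Ledoit and Péché [14], and finer eigenvector results under regularity assumptions appear in [17]. Nonlinear shrinkage was combined with Tyler's estimator in [16]. The formula for $\rho$ is a multiplicative analogue of an identity of Voiculescu [18]. Invariant priors were used for power envelopes in [19]. We also use Stein's method for the Laplacian [20] and Hoeffding's two-copy criterion for conditional convergence [21].

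Section II presents the models. Section III states and proves the results, Section IV gives examples, and Section V concludes.

We write $^H$ for the Hermitian transpose and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. For Hermitian $N\times N$ matrices, put
$$\langle A,B\rangle=\frac{\operatorname{tr}(AB)}N,\qquad \sigma(A)^2=\langle A,A\rangle-\langle A,I\rangle^2,\qquad A^\circ=\frac{A-\langle A,I\rangle I}{\sigma(A)},$$
with $0/0=0$. The standard normal density and distribution function are $\gamma$ and $\Phi$. The $h_k$ are the orthonormal Hermite polynomials, and norms of functions are taken in $L^2(\gamma)$. Constants $C$ do not depend on $N$.

## II. BACKGROUND

### A. CES distributions

A centered CES vector is $z=\sqrt q\,M^{1/2}u$. Here $M$ is positive definite, $u$ is uniform on the unit sphere of $\mathbb C^m$, and $q=z^HM^{-1}z$ is independent of $u$. Replacing $q$ by a $\mathrm{Gam}(m,1)$ variable gives its Gaussian core.

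Let $\omega=(q-m)/\sqrt m$. In the Gaussian case its density $\gamma_m$ converges to $\gamma$ pointwise, and all its exponential moments converge.

We observe $Z=[z_1,\dots,z_N]$ with i.i.d. columns. Under $\mathcal H_0$ the $\omega_n$ have density $\gamma_m$, and under $\mathcal H_1$ they have density $p_N$. If $M$ were known, the likelihood ratio would be
$$L_M=\prod_{n=1}^N p_N(\omega_n)/\gamma_m(\omega_n).\tag{1}$$

A compound-Gaussian vector is $z=\sqrt\tau\,x$, where $x\sim\mathbb CN(0,M)$ is independent of the texture $\tau>0$. Put $\vartheta=\sqrt m(1-1/\tau)$. Then $p_N/\gamma_m=E\ell_\vartheta$, where
$$\ell_\vartheta(\omega)=(1-\vartheta/\sqrt m)^m e^{\vartheta(\sqrt m+\omega)}=\exp\big(\vartheta\omega-\vartheta^2/2+O(|\vartheta|^3/\sqrt m)\big).\tag{2}$$
The last form holds for $|\vartheta|\le\sqrt m/2$.

### B. Departures from Gaussianity

We consider two kinds of alternatives.

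**(D) Dense.** In $L^2(\mathbb R)$,
$$2\sqrt N(\sqrt{p_N}-\sqrt{\gamma_m})\to\phi\sqrt\gamma,\qquad \phi=\sum_{k\ge2}\phi_kh_k\neq0 .$$
This is the usual quadratic-mean condition for local alternatives. The component $h_1$ is left out because it corresponds to rescaling $M$.

**(S) Sparse.** The data are compound Gaussian, with $\vartheta=a\sqrt{2\log N}$ with probability $N^{-\beta}$, and $\vartheta=0$ otherwise. Here $a>0$ and $1/2<\beta<1$.

The boundary of [12], [13] is
$$\beta^*(a)=\begin{cases}\frac12+a^2,&a\le\frac12,\\ 1-(1-a)_+^2,&a>\frac12.\end{cases}\tag{3}$$

### C. Sample covariance matrix

Let $S=ZZ^H/N$ have nonzero eigenvalues $\lambda_j$ and unit eigenvectors $u_j$, for $j\le r=\min(m,N)$. Set $\lambda_j=0$ for $r<j\le N$.

**(A)** We have $c_N=m/N\to c\in(0,\infty)$ and $M=UM_0U^H$ with $U$ unitary. The empirical spectral distribution of the deterministic matrix $M_0$ converges weakly to a probability measure $H$ on $(0,\infty)$.

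No bound on the condition number is assumed.

Under (A) and $\mathcal H_0$, the following facts hold [22], [23]. The empirical distribution of $\lambda_1,\dots,\lambda_N$ converges weakly, in probability, to $p_0\delta_0+f(x)dx$, where $p_0=(1-c)_+$. The Stieltjes transform $s$ of this limit satisfies
$$\zeta=-\frac1{s(\zeta)}+c\int\frac{t\,dH(t)}{1+ts(\zeta)},\qquad \operatorname{Im}\zeta>0.\tag{4}$$
It extends continuously to $\mathbb R\setminus\{0\}$, where $f=\operatorname{Im}s/\pi$.

We also use the classical fact that $\|Z^HM^{-1}Z/N\|$ tends to $(1+\sqrt c)^2$ and has bounded moments.

### D. Tyler's estimator and affine invariance

For $m<N$, Tyler's estimator is the solution, unique up to scale, of
$$\widehat M=\frac mN\sum_n \frac{z_nz_n^H}{z_n^H\widehat M^{-1}z_n}.$$
A statistic is *affine invariant* if it is unchanged when $Z$ is multiplied on the left by an invertible matrix. Examples are the distances $z_n^HS^{-1}z_n$ and, after normalization of their scale, the distances $z_n^H\widehat M^{-1}z_n$ and the eigenvalues of $S^{-1}\widehat M$.

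## III. MAIN CONTRIBUTION

### A. Statements

Define $\rho>0$ by
$$\boxed{\ \rho^2=\frac{1-(1-c)_+^3}{3c}+\frac{4\pi^2}{3c}\int_0^\infty x^2f(x)^3\,dx.\ }\tag{5}$$

The tests use estimated Mahalanobis distances. With $\eta=1/\log N$, let
$$\tilde b(x)=1+c_N+\frac2N\sum_{l\le r}\frac{\lambda_l(x-\lambda_l)}{(x-\lambda_l)^2+\eta^2x^2}.\tag{6}$$
Let $\hat b_j$ be $\tilde b(\lambda_j)$ clipped to $[0,(1+\sqrt{c_N})^2]$, and let $A=\operatorname{diag}(\hat b_1,\dots,\hat b_r,0,\dots,0)$ be $N\times N$. Put
$$\hat q_n=\sum_{j\le r}\frac{\hat b_j}{\lambda_j}|u_j^Hz_n|^2,\qquad y_n=\frac{\hat q_n-\operatorname{tr}A}{\sqrt N\,\sigma(A)}.\tag{7}$$

Under $\mathcal H_0$, the law of $Z$ given $S$ does not depend on $M$. It can be simulated by multiplying $Z$ on the right by a Haar unitary matrix. We calibrate two tests with this conditional law.

- **The $\psi$-test.** For a nonzero polynomial $\psi=\sum_{k\ge2}\psi_kh_k$, reject if $\sum_n\psi(y_n)$ exceeds its conditional $(1-\alpha)$-quantile.
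- **The counting test.** Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $T_l=\sum_n\chi(y_n-l)$ for integers $1\le l\le\lceil\sqrt{2\log N}\rceil$. Reject if some $T_l$ exceeds its conditional mean by more than $\log N$ conditional standard deviations.

For every $M$, the first test has false-alarm probability at most $\alpha$. By Chebyshev's inequality, that of the second is at most $\lceil\sqrt{2\log N}\rceil/\log^2N$.

Let $\bar P_0,\bar P_1$ be the laws of $Z$ under $\mathcal H_0,\mathcal H_1$ when $U$ is Haar-distributed.

**Theorem III.1** *Assume (A) and (D). Fix $\alpha\in(0,1)$ and put*
$$d=\Big(\sum_{k\ge2}\rho^{2k}\phi_k^2\Big)^{1/2}.\tag{8}$$

*(i) Under $\bar P_0$, $\log(d\bar P_1/d\bar P_0)\xrightarrow{d}N(-d^2/2,d^2)$. Hence every test of level $\alpha+o(1)$ under $\bar P_0$ has power at most $\Phi(\Phi^{-1}(\alpha)+d)+o(1)$ under $\bar P_1$.*

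*(ii) For every $U$, the power of the $\psi$-test converges to*
$$\Phi\Big(\Phi^{-1}(\alpha)+\frac{\sum_k\rho^k\phi_k\psi_k}{\|\psi\|}\Big).$$

*(iii) Let $\hat\rho=\sigma(A)/\sqrt{c_N}$ and $\psi=\sum_{k\le K}\hat\rho^k\phi_kh_k$. The limiting power of this test, which does not use $H$, tends to the bound in (i) as $K\to\infty$. It equals the bound if $\phi$ is a polynomial of degree at most $K$.*

**Theorem III.2** *Assume (A) and (S). If $\beta>\beta^*(\rho a)$, the total variation distance between $\bar P_0$ and $\bar P_1$ tends to zero. If $\beta<\beta^*(\rho a)$, the power of the counting test tends to one for every $U$.*

**Theorem III.3** *Let $m/N\to c\in(0,1)$, with $M$ arbitrary. Under (D), affine-invariant tests obey the power bound of Theorem III.1 with $\rho$ replaced by $\sqrt{1-c}$. Under (S), their power exceeds their level by at most $o(1)$ if $\beta>\beta^*(a\sqrt{1-c})$. The attainability statements of both theorems hold with this value of $\rho$ for the affine-invariant tests obtained by taking $\hat b_j=1$.*

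**Remark III.1**

- If $(\omega,y)$ is a standard normal pair with correlation $\rho$, then $d$ is the norm of $E[\phi(\omega)\mid y]$. An unknown scatter matrix thus acts on the radial law like Gaussian noise, and damps its $k$-th Hermite component by $\rho^k$.
- The impossibility statements apply even to tests that know $M_0$ and $p_N$. They hold on average over $U$, hence in the worst case. For unitarily invariant tests they hold at every $U$.
- For $c<1$, (5) gives $\rho^2>1-c+c^2/3$. Affine invariance is therefore strictly suboptimal for every $H$. For $c\ge1$, we still have $\rho^2>1/(3c)$.
- Under (D), the total variation distance between $\bar P_0$ and $\bar P_1$ tends to $2\Phi(d/2)-1$. This is the largest limiting error made by computing the probability of a unitarily invariant event from the Gaussian cores instead of the data.

### B. Reduction to a random rotation

Probabilities refer to $\mathcal H_0$ unless stated otherwise. We treat two settings together.

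*General setting* (Theorems III.1 and III.2). Here $U$ is Haar, $\mathcal F$ is the $\sigma$-field generated by $S$, and
$$Z_0=\sqrt N\,[\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_r}u_r,0,\dots,0].$$
Given $S$, or given $Z$, the density of $M$ with respect to its prior is proportional to
$$\exp\big(-N\operatorname{tr}(M^{-1}S)\big).\tag{9}$$

*Invariant setting* (Theorem III.3). We may take $M=I$. Here $\mathcal F$ is trivial, $Z_0=\sqrt N[S^{1/2},0]$, $A=\operatorname{diag}(I_m,0)$ and $\rho=\sqrt{1-c}$.

By right unitary invariance, we can write $Z=Z_0V$, with $V$ Haar on $U(N)$ and independent of $(M,S)$. With $B=Z_0^HM^{-1}Z_0/N$,
$$q_n=N(V^HBV)_{nn},\qquad y_n=\sqrt N(V^HA^\circ V)_{nn}.\tag{10}$$

In both settings, the tests considered are functions of $(\mathcal F,V)$, whose likelihood ratio is
$$L=E[L_M\mid\mathcal F,V].$$
In the general setting, $L=d\bar P_1/d\bar P_0$.

Given $\mathcal F$, the law of $B$ is invariant under conjugation by diagonal unitary matrices. This follows from (9) in the first setting, and from the invariance of the Wishart law in the second.

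**Lemma III.1** *In probability, $N^{-1}\sum_j(B_{jj}-A_{jj})^2\to0$ and $\sigma(A)^2\to c\rho^2$.*

*Proof:* In the invariant setting, $B_{jj}=S_{jj}$ for $j\le m$ and the claim is immediate. Consider the general setting.

*Step 1: a resolvent identity.* Let $t_i$ be the eigenvalues of $M$. There are independent $g_i\sim\mathbb CN(0,I_N)$ such that
$$G=V^HBV=\frac1N\sum_{i\le m}g_ig_i^H,\qquad Q=\frac{Z^HZ}N=\frac1N\sum_{i\le m}t_ig_ig_i^H.$$
Put $\mathcal R=(Q-\zeta)^{-1}$ and $s_N=\operatorname{tr}\mathcal R/N$. Gaussian integration by parts gives
$$E\,g_i^H\mathcal Rg_i=E\big[\operatorname{tr}\mathcal R\,(1-t_ig_i^H\mathcal Rg_i/N)\big].$$
Summing over $i$ shows that
$$\varepsilon(\zeta)=\frac1N\sum_{j\le N}\frac{B_{jj}-c_N}{\lambda_j-\zeta}+s_N(1+\zeta s_N)\tag{11}$$
has mean zero.

Deleting one $g_i$ changes $\mathcal R$ and $G$ by rank-one matrices, of norms at most $2/\operatorname{Im}\zeta$ and $\|G\|$. For bounded $\zeta$, the Efron–Stein inequality therefore gives
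$$E|\varepsilon(\zeta)|^2\le CN^{-1}(\operatorname{Im}\zeta)^{-4}.$$

Thus the Stieltjes transform of the positive measure $N^{-1}\sum_jB_{jj}\delta_{\lambda_j}$ converges in probability to $s(c-1-\zeta s)$. The measure converges vaguely, and on $(0,\infty)$ its limit has density $bf$, where
$$b(x)=c-1-2x\operatorname{Re}s(x).$$
This is the formula of [14].

*Step 2: individual entries.* Let $\kappa_j=u_j^HM^{-1}u_j=B_{jj}/\lambda_j$. Conjugate $M$ by the unitary matrix that exchanges $u_j$ and $u_l$. This preserves the prior and multiplies (9) by $\exp\big(N(\lambda_l-\lambda_j)(\kappa_l-\kappa_j)\big)$. Hence
$$P\big((\lambda_l-\lambda_j)(\kappa_l-\kappa_j)\ge N^{-1/2}\mid S\big)\le e^{-\sqrt N}.$$
Fix $\delta>0$. With probability tending to one, $\kappa_l\le\kappa_j+N^{-1/2}/\delta$ for all pairs with $\lambda_l\ge\lambda_j+\delta$.

Let $J$ be a compact interval in $\{x>0:f(x)>0\}$. Cover a slightly larger interval of this set by cells of length $\delta$. In each cell, the $\lambda_l$-weighted average of the $\kappa_l$ converges to the ratio of $\int bf$ and $\int xf$ over the cell. For $\lambda_j\in J$, the value $\kappa_j$ lies, up to $o(1)$, between the averages two cells to its right and two cells to its left. Since $b(x)/x$ is continuous, letting $\delta\to0$ gives
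$$\max_{\lambda_j\in J}|B_{jj}-b(\lambda_j)|=o_P(1).\tag{12}$$
In particular, $0\le b\le(1+\sqrt c)^2$ on $J$.

*Step 3: the estimator.* Take $\zeta=x(1+i\eta)$ with $x\in J$. As a function of $x$, $\varepsilon(\zeta)$ is $C(1+\|G\|)\eta^{-3}$-Lipschitz. Chebyshev's inequality on a grid of about $N^{1/4}$ points gives $\sup_{x\in J}|\varepsilon(\zeta)|=O_P(N^{-1/5})$.

Multiplying (11) by $\zeta$ and taking imaginary parts yields
$$\frac1N\sum_jw_j\big(B_{jj}-\tilde b(x)\big)=\operatorname{Im}(\zeta\varepsilon(\zeta)),\qquad w_j=\frac{\eta x\lambda_j}{|\lambda_j-\zeta|^2}.$$

Split $J$ into $O(1/\eta)$ cells of length at most $\eta$. The cells with fewer than $N\eta^{3/2}$ eigenvalues contain $o(N)$ eigenvalues in total. For $x$ in any other cell, $N^{-1}\sum_jw_j\ge\sqrt\eta/C$. Eigenvalues farther than a fixed distance from $x$ contribute only $O(\eta)$ to this sum. By (12) on a slightly larger interval, $\tilde b(x)=b(x)+o_P(1)$ uniformly on these cells.

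Finite unions of intervals $J$ exhaust the mass $\int f=\lim r/N$. The $\hat b_j$ are bounded and $\|B\|=O_P(1)$. The first claim follows. Since $\langle B,I\rangle\to c$, we also obtain
$$\sigma(A)^2\to p_0c^2+\int_0^\infty(b-c)^2f\,dx.$$

*Step 4: the integral.* By (4), $1+\zeta s=c\int ts(1+ts)^{-1}dH$. The imaginary part of (4) gives $c\int|ts/(1+ts)|^2dH\le1$. Hence $|1+\zeta s|\le\sqrt c$.

The function $\Psi=1+2\zeta s$ is therefore bounded in the upper half-plane. It is real on the negative axis and equals $c-b(x)+2\pi ixf(x)$ on the positive axis. Along nonreal rays it tends to $1-2p_0$ at zero and to $-1$ at infinity. Integrate $\Psi^3/\zeta$ around growing upper half-annuli and take imaginary parts:
$$6\pi\int_0^\infty(b-c)^2f\,dx-8\pi^3\int_0^\infty x^2f^3dx=\pi\big(1+(1-2p_0)^3\big).$$
Finally,
$$p_0c^2+\frac{1+(1-2p_0)^3}6=\frac{1-p_0^3}3,$$
so the limit of $\sigma(A)^2$ is $c\rho^2$. ∎

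We now record two consequences. The traces of $B$ and $B^2$ have means $m$ and $m(1+c_N)$. Their variances are bounded, by the Gaussian Poincaré inequality. With $\xi_n=\sqrt N(V^HB^\circ V)_{nn}$, this gives
$$\omega_n=\frac{\operatorname{tr}B-m}{\sqrt m}+\frac{\sigma(B)}{\sqrt{c_N}}\,\xi_n,\qquad \operatorname{tr}B-m=O_P(1),\quad\sigma(B)^2=c_N+O_P(N^{-1}).\tag{13}$$

Let $\mathcal G$ be the event on which
$$\|A^\circ\|,\|B^\circ\|\le C,\qquad |\operatorname{tr}B-m|+N|\sigma(B)^2-c_N|\le\log N,\qquad\frac1N\sum_j(B^\circ_{jj}-\rho A^\circ_{jj})^2\le\delta_N.$$
By Lemma III.1, $P(\mathcal G)\to1$ for suitable $C$ and $\delta_N\to0$. On $\mathcal G$ we have $\langle A^\circ,B^\circ\rangle=\rho+o(1)$.

Let $B'$ be a conditionally independent copy of $B$ given $(\mathcal F,V)$. Primes on $\mathcal G$, $\xi_n$ and $L_M$ refer to this copy. For some $\epsilon_N\to0$,
$$P\big(\mathcal G\cap\mathcal G'\cap\{|\langle B^\circ,B'^\circ\rangle-\rho^2|>\epsilon_N\}\big)\le2e^{-N^{3/4}/C}.\tag{14}$$
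Indeed, on $\mathcal G\cap\mathcal G'$ the diagonal entries contribute $\rho^2+o(1)$. Conjugate $B$ by independent uniform phases, which changes neither its conditional law nor $\mathcal G$. The off-diagonal contribution has mean zero over the phases, and each phase affects it by at most $C/N$. McDiarmid's inequality at deviation $N^{-1/8}$ gives (14).

### C. The diagonal of a rotated matrix

Fix an integer $p$. Let $A^1,\dots,A^p$ be deterministic traceless Hermitian matrices with norms bounded in $N$. In this subsection,
$$Y^i=V^HA^iV,\qquad\xi^i_n=\sqrt NY^i_{nn},\qquad\boldsymbol\xi_n=(\xi_n^i)_{i\le p},\qquad R_{ij}=\langle A^i,A^j\rangle.$$
All functions below depend only on the $Y^i$, so we may take $V$ in $SU(N)$, with the Frobenius metric.

For an orthonormal basis $(E_\nu)$ of the Hermitian matrices, let $D_\nu F(V)=\frac d{dt}F(Ve^{itE_\nu})|_{t=0}$. Define
$$\mathcal L=\frac1{2N}\sum_\nu D_\nu^2,\qquad\Gamma(F,F')=\frac1{2N}\sum_\nu D_\nu F\,D_\nu F'.$$
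Integration by parts gives $E[-F'\mathcal LF]=E\,\Gamma(F,F')$. From $D_\nu Y=i[Y,E_\nu]$ and $\sum_\nu E_\nu YE_\nu=(\operatorname{tr}Y)I$, we obtain
$$\mathcal L\xi_n^i=-\xi_n^i,\qquad\Gamma(\xi^i_n,\xi^j_{n'})=\delta_{nn'}\operatorname{Re}(Y^iY^j)_{nn}-\operatorname{Re}(Y^i_{nn'}Y^j_{n'n}).\tag{15}$$
If $F$ is a function of the $\xi_n^i$ and $\Theta^i=\operatorname{diag}(\partial F/\partial\xi_n^i)_n$, then
$$\Gamma(F,F)=\frac12\Big\|\sum_i[\Theta^i,Y^i]\Big\|_F^2\le C\sum_{i,n}(\partial F/\partial\xi_n^i)^2.\tag{16}$$

**Lemma III.2** *Fix $\delta>0$. Let $\Xi=\sum_n\theta_n^T\boldsymbol\xi_n$, where $|\theta_n|\le\log N$ and at most $k\le N^{1/2-\delta}$ of the vectors $\theta_n\in\mathbb R^p$ are nonzero. Let $\mathsf Q_t$ be the law of $V$ with density proportional to $e^{t\Xi}$. For large $N$, uniformly in $t\in[0,1]$:*

*(a) $\operatorname{Var}_tF\le8\,\mathsf E_t\Gamma(F,F)$. If $F$ is $1$-Lipschitz, then $\mathsf Q_t(|F-\mathsf E_tF|>x)\le2e^{-Nx^2/8}$.*

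*(b) $\operatorname{Cov}_t(\Xi,F)=\mathsf E_t\Gamma(\Xi,F)+O(N^{-1/4})\sqrt{\operatorname{Var}_tF}$.*

*(c) $\log Ee^{\Xi}=\frac12\sum_n\theta_n^TR\theta_n+o(1)$.*

*Proof:* The Ricci curvature of $SU(N)$ is $N/2$. The second derivative of $\Xi$ along unit-speed geodesics is at most $C\sqrt N\log N$ in absolute value. Thus $\mathrm{Ric}-\mathrm{Hess}(t\Xi)\ge N/4$, and (a) is the Bakry–Émery theorem [24, Section 4.4].

Since $\mathcal L\Xi=-\Xi$, integration by parts gives
$$\mathsf E_t[\Xi F]=\mathsf E_t\Gamma(\Xi,F)+t\,\mathsf E_t[F\,\Gamma(\Xi,\Xi)].\tag{17}$$
By the equality in (16), $\Gamma(\Xi,\Xi)$ is $C\sqrt k\log^2N$-Lipschitz. Its standard deviation is therefore $O(N^{-1/4})$. Applying (17) to $F-\mathsf E_tF$ proves (b).

With $F=1$, (17) reads $\frac d{dt}\log Ee^{t\Xi}=t\,\mathsf E_t\Gamma(\Xi,\Xi)$. By (a) and (16),
$$\Big|\frac d{dt}\mathsf E_t\Gamma(\Xi,\Xi)\Big|=|\operatorname{Cov}_t(\Xi,\Gamma(\Xi,\Xi))|\le C\sqrt k\,N^{-1/4}\log N=o(1).$$
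At $t=0$, $E\Gamma(\Xi,\Xi)=E\Xi^2$. We have $E\boldsymbol\xi_n\boldsymbol\xi_n^T=NR/(N+1)$. The $\boldsymbol\xi_n$ are exchangeable and sum to zero, so their cross-covariances are $O(1/N)$. Hence $E\Xi^2=\sum_n\theta_n^TR\theta_n+o(1)$, which proves (c). ∎

For a polynomial $\psi$, write
$$W(A^i,\psi)=N^{-1/2}\sum_n\big(\psi(\xi_n^i)-E\psi(\xi_1^i)\big).$$
When the matrix is random, the mean is taken over $V$ only.

**Lemma III.3** *Suppose that $R_{ii}=1$ and $R\to R^\infty$. For polynomials $\psi_i=\sum_{k\ge2}\psi_{ik}h_k$, the variables $W(A^i,\psi_i)$ converge jointly to centered normal variables with covariances $\sum_k\psi_{ik}\psi_{jk}(R^\infty_{ij})^k$.*

*Proof:* By Lemma III.2, the $\xi_n^i$ are uniformly sub-Gaussian and $\boldsymbol\xi_1\xrightarrow{d}N(0,R^\infty)$. For every polynomial $P$, part (a) and (16) give
$$\operatorname{Var}\sum_nP(\boldsymbol\xi_n)=O(N).\tag{18}$$
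So empirical averages of polynomials converge to their Gaussian means.

By linearity, it suffices to treat $W=\sum_iW(A^i,\psi_i)$. Let $v_\infty$ be its claimed limiting variance. Put $\pi_i=\sum_k\psi_{ik}h_k/k$, so that $x\pi_i'-\pi_i''=\psi_i$, and let $F=N^{-1/2}\sum_{i,n}\pi_i(\xi_n^i)$. By (15),
$$-\mathcal LF=N^{-1/2}\sum_{i,n}\Big[\psi_i(\xi_n^i)-\Big(\frac{\tilde\xi_n^i}{\sqrt N}-\frac{(\xi_n^i)^2}N\Big)\pi_i''(\xi_n^i)\Big],$$
where $\tilde\xi^i_n$ is built from the traceless matrix $(A^i)^2-I$. The bound (18) also holds with these matrices included. The terms containing $\pi_i''$ thus have total variance $O(1/N)$. As $W$ and $\mathcal LF$ are centered, $W+\mathcal LF\to0$ in $L^2$.

Next, with $\mathcal C^{ij}_{nn'}=\operatorname{Re}(Y^i_{nn'}Y^j_{n'n})$,
$$\Gamma(F,W)=\frac1N\sum_{i,j,n}\pi_i'(\xi^i_n)\psi_j'(\xi^j_n)\operatorname{Re}(Y^iY^j)_{nn}-\frac1N\sum_{i,j,n,n'}\pi_i'(\xi_n^i)\,\mathcal C^{ij}_{nn'}\,\psi_j'(\xi^j_{n'}).$$
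By (a), $(Y^iY^j)_{nn}=R_{ij}+O(N^{-1/2})$ in $L^2$. Since $h_k'=\sqrt k\,h_{k-1}$, the first sum converges to $v_\infty$.

For sign vectors $e,e'$, the function $e^T\mathcal C^{ij}e'$ is $C\sqrt N$-Lipschitz. Part (a) and a union bound over the $4^N$ pairs give
$$\sup_{\|e\|_\infty,\|e'\|_\infty\le1}|e^T(\mathcal C^{ij}-E\mathcal C^{ij})e'|=O_P(\sqrt N).$$
Since $\max_n|\xi_n^i|=O_P(\sqrt{\log N})$, we may replace $\mathcal C^{ij}$ by its mean in the second sum. That mean is a combination of $I$ and $\mathbf 1\mathbf 1^T$ with coefficients $O(1/N)$. Moreover $N^{-1}\sum_n\psi_j'(\xi_n^j)\to0$, because $\psi_j$ has no $h_1$ component. The second sum therefore tends to zero.

By (16), $\Gamma(F,W)$ is bounded in $L^2$, so it converges to $v_\infty$ in $L^1$. Locally uniformly in $t$,
$$\frac d{dt}Ee^{itW}=iE[-\mathcal LF\,e^{itW}]+o(1)=-t\,v_\infty Ee^{itW}+o(1).$$
Solving this equation proves the lemma. ∎

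### D. Dense alternatives

We prove Theorem III.1 and the dense part of Theorem III.3. Lemma III.3 is applied conditionally on $(\mathcal F,B,B')$ to $A^\circ,B^\circ,B'^\circ$. The inner products of $A^\circ$ with the other two tend to $\rho$, and $\langle B^\circ,B'^\circ\rangle\to\rho^2$ by (14).

*Step 1: known scatter.* Let $\Delta_N=2\sqrt N(\sqrt{p_N/\gamma_m}-1)$. By (D), $\Delta_N(\omega_1)^2$ is uniformly integrable and its mean tends to $\|\phi\|^2$. Also $\sqrt NE\Delta_N=-E\Delta_N^2/4$. Expanding the logarithm in (1) gives
$$\log L_M=N^{-1/2}\sum_n\big(\Delta_N(\omega_n)-E\Delta_N\big)-\|\phi\|^2/2+o_P(1).$$
Let $\phi^K=\sum_{k\le K}\phi_kh_k$. The $L^2$ distance from the normalized sum above to
$$\widetilde W=N^{-1/2}\sum_n\big(\phi^K(\omega_n)-E\phi^K(\omega_1)\big)$$
tends to $\|\phi-\phi^K\|$.

We have $N^{-1}\sum_n(\phi^K)'(\xi_n)\to0$. Taylor's formula and (13) therefore give
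$$\widetilde W=W(B^\circ,\phi^K)+\mu_N+o_P(1),$$
where $\mu_N$ depends only on $B$. The left side tends to $N(0,\|\phi^K\|^2)$ by the ordinary central limit theorem. The first term on the right has the same limit conditionally on $B$. Hence $Ee^{it\mu_N}\to1$ for all $t$, and $\mu_N=o_P(1)$. We conclude that
$$\log L_M+\|\phi\|^2/2-W(B^\circ,\phi^K)\to0\tag{19}$$
in probability, as $N\to\infty$ and then $K\to\infty$.

*Step 2: averaging over the unobserved matrix.* Let
$$T=W\Big(A^\circ,\sum_{k\le K}\rho^k\phi_kh_k\Big).$$
By Lemma III.3, the variables $T$, $W(B^\circ,\phi^K)$ and $W(B'^\circ,\phi^K)$ are asymptotically jointly normal. The variance of $T$ and all three covariances have the same limit $\sum_{k\le K}\rho^{2k}\phi_k^2$. So $T$ and the two differences $W-T$ are asymptotically independent.

Now let $K=K_N\to\infty$ slowly enough. By (19), the variables
$$T,\qquad X=\log L_M-T+d^2/2,\qquad X'=\log L_M'-T+d^2/2$$
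converge jointly to independent normal variables. The limit of $T$ is $N(0,d^2)$. Those of $X$ and $X'$ are $N(-w/2,w)$, with $w=\|\phi\|^2-d^2$.

Given $(\mathcal F,V)$, the variables $X,X'$ are independent and identically distributed. Thus, for bounded continuous $g$, the variance of $E[g(X)\mid\mathcal F,V]$ equals $\operatorname{Cov}(g(X),g(X'))$, which tends to zero. Take $g(x)=\min(e^x,C)$ and let $C\to\infty$. This gives $E[e^X\mid\mathcal F,V]\ge1-o_P(1)$, and so
$$L\ge L^*-o_P(1),\qquad L^*=e^{T-d^2/2}.$$

The limit law of $L^*$ has mean one, and $EL=1$. By Fatou's lemma $E\min(L,L^*)\to1$, hence $E(L-L^*)_+\to0$. Therefore
$$\log L=T-d^2/2+o_P(1).$$
The Neyman–Pearson lemma gives (i).

*Step 3: attainability.* The $\psi$-test compares $W(A^\circ,\psi)$ with its conditional quantile, which converges in probability to $-\|\psi\|\Phi^{-1}(\alpha)$. By (19), $\mathcal H_1$ is contiguous to $\mathcal H_0$. Also $(W(A^\circ,\psi),\log L_M)$ is asymptotically normal, with covariance $\sum_k\rho^k\phi_k\psi_k$.

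Le Cam's third lemma [25] gives the power in (ii). This power does not depend on $U$, because the test is unitarily invariant.

Finally, $\hat\rho$ is a function of $S$ and converges to $\rho$ by Lemma III.1. Since $W$ is linear in $\psi$, the limiting power in (iii) is that of (ii) for $\psi=\sum_{k\le K}\rho^k\phi_kh_k$. ∎

### E. Sparse alternatives

We prove Theorem III.2 and the sparse part of Theorem III.3. Put
$$t_N=\sqrt{2\log N},\qquad\mu=at_N,\qquad\bar a=\rho a.$$
Let $\Omega$ contain each index independently with probability $N^{-\beta}$. Under $\mathcal H_1$ it is the set of inflated observations. Under $\mathcal H_0$ it is independent of everything else. Let
$$\mathcal E=\mathcal G\cap\{N^{1-\beta}/2\le|\Omega|\le2N^{1-\beta}\}.$$

On $\mathcal G$, (13) and $|\xi_n|\le C\sqrt N$ give $|\omega_n-\xi_n|\le CN^{-1/2}\log N$. Since $\beta>1/2$, (2) and Lemma III.2(c) give, uniformly on $\mathcal E$,
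$$\prod_{n\in\Omega}\ell_\mu(\omega_n)=(1+o(1))e^{\Xi-|\Omega|\mu^2/2}=(1+o(1))\frac{d\mathsf Q_1}{d\mathsf Q_0},\qquad\Xi=\mu\sum_{n\in\Omega}\xi_n.\tag{20}$$
So $\mathcal E$ also has probability tending to one under $\mathcal H_1$. On this event, the law of $V$ given $(\mathcal F,B,\Omega)$ under $\mathcal H_1$ is within $o(1)$ of $\mathsf Q_1$ in total variation.

For fixed real $\theta$, Lemma III.2(c) gives
$$t_N^{-2}\log\mathsf E_te^{\theta t_Ny_n}=\theta^2/2+t\,\theta\bar a\,\mathbf 1_{n\in\Omega}+o(1).$$
Chernoff's bound and the Gärtner–Ellis theorem [26] then give, for fixed $u>0$,
$$\begin{aligned}\mathsf Q_1(y_n>ut_N+O(1))&=N^{-(u-\bar a)_+^2+o(1)}&&\text{if }n\in\Omega,\\ \mathsf Q_t(y_n>ut_N+O(1))&\le N^{-u^2+o(1)}&&\text{if }n\notin\Omega\text{ or }t=0.\end{aligned}\tag{21}$$
These estimates hold along every sequence of conditioning values in $\mathcal E$, hence uniformly.

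*Impossibility.* Let $\beta>\beta^*(\bar a)$. By (3), $\bar a<1$ and
$$1-\beta<(1-\bar a)^2,\qquad1-2\beta+2\bar a^2-(2\bar a-1)_+^2<0.\tag{22}$$
Define
$$\widetilde L=E\Big[\mathbf 1_{\mathcal E}\prod_{n\in\Omega}e^{\mu\xi_n-\mu^2/2}\mathbf 1_{y_n\le t_N}\ \Big|\ \mathcal F,V\Big].$$
By (20), $L\ge(1-o(1))\widetilde L$. By (21) and the first inequality in (22), $E\widetilde L\to1$.

Write $E\widetilde L^2$ using two copies $(B,\Omega)$ and $(B',\Omega')$, and integrate over $V$ first. On the exceptional event in (14), this integral is at most $(1+o(1))\exp(2\mu^2N^{1-\beta})$, by Lemma III.2(c). That event therefore contributes $o(1)$.

Outside it, put $\theta=(2\bar a-1)_+t_N$. Bound $\mathbf 1_{y_n\le t_N}$ by $e^{\theta(t_N-y_n)}$ for $n\in\Omega\cap\Omega'$, and by $1$ for the other indices. Lemma III.2(c) bounds the integral by $(1+o(1))\Lambda^{|\Omega\cap\Omega'|}$, where
$$\Lambda=\exp\big(\rho^2\mu^2-2\theta\rho\mu+\theta^2/2+\theta t_N+o(\log N)\big)=N^{2\bar a^2-(2\bar a-1)_+^2+o(1)}.$$
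By the second inequality in (22),
$$E\Lambda^{|\Omega\cap\Omega'|}\le(1+N^{-2\beta}\Lambda)^N\to1.$$
Thus $\widetilde L\to1$ in $L^2$, and the total variation distance $E(1-L)_+$ tends to zero.

*Detection.* Let $\beta<\beta^*(\bar a)$, $u=\min(2\bar a,1)$ and $l=\lceil ut_N\rceil$. By (3),
$$e_1:=1-\beta-(u-\bar a)_+^2\ >\ e_0:=(1-u^2)/2\ \ge0.$$
Also $e_1>e_2:=1-\beta-u^2$.

Condition on $(\mathcal F,B,\Omega)$ in $\mathcal E$. Split $T_l=F_1+F_0$ into the sums over $\Omega$ and its complement. By (16), (21) and Lemma III.2(a),
$$\mathsf E_1F_1=N^{e_1+o(1)},\qquad\operatorname{Var}_1F_1\le N^{e_1+o(1)},\qquad\mathsf E_0F_1\le N^{e_2+o(1)},$$
$$\operatorname{Var}_0T_l+\sup_t\operatorname{Var}_tF_0\le N^{2e_0+o(1)}.$$

It remains to control the mean of $F_0$. The law $\mathsf Q_t$ is invariant under multiplication of $V$ on the right by diagonal phases. The off-diagonal entries of $V^HA^\circ V$ and $V^HB^\circ V$ thus have mean zero. By Lemma III.2(a), they are all at most $N^{-1/2}\log N$ in modulus, except with probability smaller than any power of $N$.

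The functions $\Xi$ and $F_0$ involve disjoint indices. Hence (15) and (21) give $\mathsf E_t|\Gamma(\Xi,F_0)|\le N^{e_2+o(1)}$. Integrating Lemma III.2(b) over $t$ yields
$$|\mathsf E_1F_0-\mathsf E_0F_0|\le N^{e_2+o(1)}+N^{e_0+o(1)}.$$

By Chebyshev's inequality, $T_l-\mathsf E_0T_l\ge N^{e_1-o(1)}$ with $\mathsf Q_1$-probability tending to one. The rejection threshold is at most $N^{e_0+o(1)}$, so the power tends to one. As before, it does not depend on $U$. ∎

## IV. EXAMPLES

The values in this section come from the limiting formulas, not from simulations.

**Corollary IV.1** *Assume (A), and let the data be compound Gaussian with*
$$E\vartheta=o(N^{-1/2}),\qquad\sqrt NE\vartheta^2\to v\in(0,\infty),\qquad E\vartheta^6=o(1/N).$$
*Then the test that rejects for large $\sum_ny_n^2$ attains the bound of Theorem III.1, which is*
$$\Phi\big(\Phi^{-1}(\alpha)+\rho^2v/\sqrt2\big).$$

*Proof:* Replacing $\vartheta$ by $\vartheta\mathbf 1_{|\vartheta|\le1}$ preserves the moment conditions. It changes $p_N$ by $o(1/N)$ in $L^1$, and hence $\sqrt{p_N}$ by $o(N^{-1/2})$ in $L^2$. For $|\vartheta|\le1$, (2) gives
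$$|\ell_\vartheta(\omega)-1-\vartheta\omega-\vartheta^2(\omega^2-1)/2|\le C|\vartheta|^3e^{2|\omega|}.$$
Since $E|\vartheta|^3=o(N^{-1/2})$, dominated convergence gives (D) with $\phi=vh_2/\sqrt2$. Apply Theorem III.1 with $\psi=h_2$. ∎

The corollary covers the $t$-distribution, $1/\tau\sim\mathrm{Gam}(\nu/2,2/\nu)$, when $2m\sqrt N/\nu\to v$. It also covers the $K$-distribution, $\tau\sim\mathrm{Gam}(\nu,1/\nu)$, when $m\sqrt N/\nu\to v$. One test is optimal for all these alternatives and all $H$. With $\hat b_j=1$, it becomes Mardia's test.

If $M_0=I$, then $B$ is diagonal and Lemma III.1 gives $\rho=1$. The tests then lose nothing by not knowing $M$.

At the other extreme, let $\log t$ be uniform on $[0,D]$ under $H$. By (4),
$$\operatorname{Im}(\zeta s)=\frac cD\operatorname{Im}\log\frac{1+e^Ds}{1+s}\le\frac{\pi c}D.$$
Hence $xf(x)\le c/D$, and the integral in (5) is at most $c^2/D^2$. The first term of (5) is therefore the infimum of $\rho^2$ over $H$.

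For instance, take $c=0.8$, $\alpha=0.05$ and $v=4\sqrt2$ in Corollary IV.1.

| Test | Spectrum | $\rho^2$ | Limiting power |
|---|---|---|---|
| Best affine-invariant test | any | $0.2$ | $0.20$ |
| Test based on (7) | any satisfying (A) | $>0.413$ | $>0.50$ |
| Test based on (7) | $M_0=I$ | $1$ | $0.99$ |

## V. CONCLUSION

Under assumption (A), we have found when centered CES data can be distinguished from their Gaussian cores, for the dense alternatives (D) and the sparse alternatives (S). The cost of not knowing the scatter matrix is the single correlation (5). Invariant comparisons of Tyler's estimator with the SCM cannot reach it, whereas the shrunken Mahalanobis distances (7) do, including when $m\ge N$. Real-valued data, an unknown mean, rates of convergence and the critical case $\beta=\beta^*(\rho a)$ are not treated here.

## REFERENCES

[1] G. Drašković and F. Pascal, "New properties for Tyler's covariance matrix estimator," hal-01634293.

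[2] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[3] E. Ollila, D. E. Tyler, V. Koivunen, and H. V. Poor, "Complex elliptically symmetric distributions: Survey, new results and applications," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[4] T. Zhang, X. Cheng, and A. Singer, "Marčenko–Pastur law for Tyler's M-estimator," arXiv:1401.3424.

[5] L. C. Lau and A. Ramachandran, "Optimal bounds for Tyler's M-estimator for elliptical distributions," arXiv:2510.13751.

[6] K. V. Mardia, "Measures of multivariate skewness and kurtosis with applications," *Biometrika*, vol. 57, 1970.

[7] S. S. Wilks, "Multivariate statistical outliers," *Sankhyā A*, vol. 25, 1963.

[8] S. J. Schwager and B. H. Margolin, "Detection of multivariate normal outliers," *Ann. Statist.*, vol. 10, 1982.

[9] P. D. Hoff, "Limitations on detecting row covariance in the presence of column covariance," arXiv:1512.09020.

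[10] X. Bing and D. Latremouille, "High-dimensional invariant tests of multivariate normality based on radial concentration," arXiv:2504.09237.

[11] S. Wang and M. E. Lopes, "Testing elliptical models in high dimensions," arXiv:2408.05514.

[12] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, 1997.

[13] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, 2004.

[14] O. Ledoit and S. Péché, "Eigenvectors of some large sample covariance matrix ensembles," *Probab. Theory Related Fields*, vol. 151, 2011.

[15] O. Ledoit and M. Wolf, "Quadratic shrinkage for large covariance matrices," *Bernoulli*, vol. 28, 2022.

[16] S. Hediger, J. Näf, and M. Wolf, "R-NL: Covariance matrix estimation for elliptical distributions based on nonlinear shrinkage," arXiv:2210.14854.

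[17] X. Ding, Y. Li, and F. Yang, "Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices," preprint, 2024.

[18] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory, I," *Comm. Math. Phys.*, vol. 155, 1993.

[19] A. Onatski, M. J. Moreira, and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, vol. 41, 2013.

[20] E. Meckes, "On the approximate normality of eigenfunctions of the Laplacian," *Trans. Amer. Math. Soc.*, vol. 361, 2009.

[21] W. Hoeffding, "The large-sample power of tests based on permutations of observations," *Ann. Math. Statist.*, vol. 23, 1952.

[22] J. W. Silverstein, "Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices," *J. Multivariate Anal.*, vol. 55, 1995.

[23] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

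[24] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[25] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[26] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
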